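\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\name}{\mathrm{name}}
\newcommand{\FC}{\mathtt{FewCoins}}
\newcommand{\FH}{\mathtt{FewCoinsHistogram}}

\title{Differential Privacy on Finite Computers\\ with Polylogarithmically Many Coins}
\author{Claude}
\date{Autonomous unpublished manuscript}

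\begin{document}
\maketitle

\begin{abstract}
We study how many random bits a differentially private algorithm needs if it must also be accurate and run in strict polynomial time. The Laplace and Gaussian Mechanisms toss coins for every coordinate they release, and the histogram algorithms that Balcer and Vadhan (ITCS 2018) designed for finite computers toss $\Omega(n)$ coins on $n$ rows. Polynomial-time mechanisms with polylogarithmically many coins are known, but their error is at least linear in the number of coordinates, even for histograms.

In this paper, we show that this loss is unnecessary. We give strict polynomial-time replacements for the Laplace and Gaussian Mechanisms that release $m$ numbers with $(\eps,\delta)$-differential privacy using $O(\log^2(m/\delta))$ fair coins in the worst case, with error larger only by polylogarithmic factors. No computational assumption is used. For histograms over a universe $\cX$ and $\delta\le 1/n$, we use $O(\log^2(1/\delta)+\log\log|\cX|)$ coins and match the simultaneous error of the Stability-Based Histogram up to a factor of $(\log n)^\eta$, for any constant $\eta>0$. For $m$ counting queries we obtain the nearly optimal error $\tilde O(\sqrt m/\eps)$. The algorithms compress the exponentially large output distribution of independent noise into a polynomially long weighted list that changes smoothly with the data.
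\end{abstract}

\section{Introduction}

\emph{Differential privacy} \cite{DMNS06} is usually obtained by adding independent noise to each released number. Balcer and Vadhan \cite{BV18} argued that such mechanisms should be specified for \emph{finite computers}: they should use discrete arithmetic and obey a strict time bound, so that each one is in effect a randomized Boolean circuit. They carried out this program for histograms, and showed that the circuit can have polynomial size without a loss in accuracy.

This paper is about the number of random inputs of that circuit. The Laplace Mechanism tosses coins for each of the $|\cX|$ bins. Using an $(n+1)$-wise independent hash function, Balcer and Vadhan reduced this to roughly the number $n$ of rows, and they remarked that their analysis appears to need that much independence. The cost is a real one. The disclosure avoidance system for the 2020 US Census was estimated to need about $90$ terabytes of random bits \cite{GL20}. A cryptographic generator can supply them, but then privacy rests on an unproven assumption and holds only against bounded adversaries.

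Canonne, Su and Vadhan \cite{CSV25} began the study of the randomness complexity of differential privacy. They showed that one can save coins by rounding the noisy answers to a coarse, randomly shifted grid. Roughly, a factor of $s$ in the number of coins costs a factor of $s$ in error (see also \cite{Ghe25,KP26}). The best known results are due to Ghentiyala, Kamath, Kumar and Manurangsi \cite{GKKM26}. They release $m$ numbers with pure differential privacy and $O(\log m)$ coins in expectation. For a general norm, including the $\ell_1$ norm that governs histograms, their mechanism is inefficient. Their polynomial-time mechanism is for the $\ell_\infty$ norm and has error $O(m\log m/\eps)$.

Thus, to our knowledge, every polynomial-time mechanism with polylogarithmically many coins has error at least linear in $m$. With unlimited coins, the error is $O(1/\eps)$ per bin for a histogram, and $O(\sqrt{m\log(1/\delta)}/\eps)$ per query for $m$ counting queries \cite{DMNS06,DKMMN06}. We close both gaps up to logarithmic factors. In the statements below, $\eta>0$ is an arbitrary constant, and the bounds on time and coins hold in every execution.

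\begin{theorem}[Histograms with Few Coins, informal statement of Thm.~\ref{thm:hist}]\label{thm:intro hist}
For every finite $\cX$, $n$, $\eps\le1$ and $\delta\le 1/n$, there is an $(\eps,\delta)$-differentially private algorithm for histograms of datasets in $\cX^n$ with:
\begin{itemize}
\item Simultaneous error $O(\log^\eta n\cdot\log(1/\delta)/\eps)$.
\item Per-query error $O(\log^\eta n/\eps)$ on bins whose count exceeds the preceding bound, if $\delta\ge1/\poly(n)$.
\item Strict running time $\poly(n,\log|\cX|)$.
\item $O(\log^2(1/\delta)+\log\log|\cX|)$ fair coins.
\end{itemize}
\end{theorem}

Apart from the factor $\log^\eta n$, these are the error bounds of the Stability-Based Histogram \cite{KKMN09,BNS16}, which are optimal for sparse histograms over a large universe \cite[Section 7]{BV18}. The number of coins is exponentially smaller. The theorem comes from a general substitute for independent noise.

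\begin{theorem}[Laplace and Gaussian Mechanisms with Few Coins, informal statement of Thm.~\ref{thm:main}]\label{thm:intro main}
Let $\Delta,1/\eps,\log(1/\delta)\le\poly(m)$. A vector of $m$ integers can be released with $(\eps,\delta)$-differential privacy in strict polynomial time using $O(\log^2(m/\delta))$ fair coins, of which only $O(\log(m/\delta))$ must be kept secret. The per-query error is
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lcc}
 & $\delta\ge1/\poly(m)$ & any $\delta$\\ \hline
$\ell_1$-sensitivity $\Delta$ & $O(\Delta\log^\eta m/\eps)$ & $O(\Delta\log^{\eta-1}m\cdot\log(m/\delta)/\eps)$\\
$\ell_2$-sensitivity $\Delta$ & $O(\Delta\log^{1/2+\eta}m/\eps)$ & $O(\Delta\log^2(m/\delta)/\eps)$
\end{tabular}
\end{center}
and the simultaneous error is larger by a factor of $O(\log m)$.
\end{theorem}

In particular, $m$ counting queries can be answered with error $\tilde O(\sqrt m/\eps)$, and any factorization mechanism for linear queries can be run on polylogarithmically many coins (Corollary~\ref{cor:linear}). Section~\ref{sec:lower} contains two simple lower bounds. With a worst-case bound on the coins, $\delta>0$ is unavoidable, and our $O(\log^2(1/\delta))$ is within a square of the best possible. Also, no pseudorandom generator for the noise could prove Theorem~\ref{thm:intro main}: noise that is chosen independently of the data needs $\Omega(m)$ coins.

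The algorithm places the $m$ coordinates at the leaves of a binary tree. Each node holds a polynomially long weighted list of candidate outputs for the coordinates below it. This list stands in for the exponentially large distribution that independent noise would produce. A node forms all pairs from the lists of its children, and thins them with a hash function that depends on the candidate but not on the data. A surviving pair is reweighted so that its expected weight is unchanged. One hash function serves a whole level, and the only secret coins are those that pick a candidate at the root.

The difficulty is to make the weights depend smoothly on the data. A pair with weight $W$ and hash value $U$ survives if $z=\ln(W/U)+\text{const}$ lies in a fixed window, and its new weight is tapered by a factor $e^{-V(z)}$. Each level then multiplies the privacy loss by about $1-V'(z)$, and the lists have length exponential in the width of the window. We therefore need a narrow window in which these factors are close to $1$ along \emph{every} path of the tree. A Laplace or Gaussian taper leads to superpolynomial lists. The doubly exponential taper $V(z)=\cosh(z/\lambda)$ gives polynomial lists and a total loss of $\log^\eta m$. A second difficulty is that lists of polynomial length imitate independent noise only up to inverse polynomial error, while $\delta$ may be negligible. We handle it by penalizing candidates that have a steep path and, for $\ell_2$-sensitivity, by showing that rare local deviations do not accumulate in a single candidate.

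Several ingredients come from elsewhere. Reweighting publicly sampled candidates and choosing among them privately is the idea of the Poisson private representation of Liu, Chen, \"Ozg\"ur and Li \cite{LCOL24}, whose running time in our setting is exponential in $m$. Merging and pruning lists along a tree appears in Wagner's algorithm \cite{Wag02} and in divide-and-conquer particle filters \cite{LJN17}. Our thinning rule is a smoothed form of threshold sampling \cite{DLT05}, and the use of one hash function per level follows Nisan \cite{Nis92}. Dagan and Kur \cite{DK22} used very rapidly decaying densities to construct bounded noise.

The polynomials in our running times have large degree, and we make no claim of practicality. The factors $\log^\eta m$ can be replaced by constants at the price of time $m^{O(\log\log m)}$. We leave open whether they can be removed in polynomial time, and whether there is a polynomial-time analogue of Theorem~\ref{thm:intro hist} with pure differential privacy and few coins in expectation.

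\section{Preliminaries}

We write $\log$ for the logarithm to base $2$. The parameters $\eps\le1$ and $\delta\le1/2$ are reciprocals of positive integers, except in Section~\ref{sec:lower}, where they are arbitrary.

\subsection{Differential Privacy and Accuracy}

\begin{definition}[\cite{DMNS06,DKMMN06}]
A randomized algorithm $\cM$ is \textbf{$(\eps,\delta)$-differentially private} if for all neighboring inputs $D,D'$ and all sets $T$ of outputs,
\[
\Pr[\cM(D)\in T]\le e^\eps\Pr[\cM(D')\in T]+\delta .
\]
\end{definition}

Datasets in $\cX^n$ are neighbors if they differ in one row. An algorithm on $\Z^m$ is private \textbf{for $\ell_p$-sensitivity $\Delta$} if the inequality holds for all inputs $c,c'$ with $\|c-c'\|_p\le\Delta$.

The \textbf{histogram} of $D\in\cX^n$ lists the number $c_x(D)$ of rows equal to $x$, for each $x\in\cX$. As in \cite{BV18}, an algorithm may release a list of pairs $(x,\tilde c_x)$, and unlisted bins are read as $0$. It has \textbf{$(a,\beta)$-simultaneous accuracy} if, on every dataset, with probability at least $1-\beta$ all bins have error at most $a$. It has \textbf{$(a,\beta)$-per-query accuracy on counts larger than $t$} if each bin with $c_x(D)>t$ has error at most $a$ with probability at least $1-\beta$.

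\subsection{Limited Independence}

A $k$-wise independent function between strings of $O(b)$ bits can be chosen with $O(kb)$ fair coins and evaluated in time $\poly(k,b)$, by taking a random polynomial of degree less than $k$ over a binary field.

\begin{lemma}[\cite{BR94}]\label{lem:br}
Let $k\ge4$ be even, and let $X$ be a sum of $k$-wise independent random variables in $[0,1]$. Then for all $A>0$,
\[
\Pr[|X-\E X|\ge A]\le 8\left(\frac{k\,\E X+k^2}{A^2}\right)^{k/2}.
\]
\end{lemma}

\subsection{Model of Computation}

Our algorithms use integer arithmetic and read a fixed number of fair coins. We describe the weights as real numbers for readability. Appendix~\ref{app:precision} shows how to compute them with finite precision, and the resulting error is included in our bounds.

\section{Releasing a Vector with Few Coins}\label{sec:main}

Fix positive integers $m,\Delta$ and $p\in\{1,2\}$. Let $N$ be the least power of two that is at least $\max\{m,\Delta,1/\eps,\log(1/\delta),N_0\}$, where $N_0$ is a sufficiently large absolute constant. Let
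\[
h=\log N,\qquad q=\lceil\log(1/\delta)/h\rceil .
\]
Then $N^{-q}\le\delta$, $q\le N$ and $qh=\Theta(\log(N/\delta))$. An integer $\kappa$ with $3\le\kappa\le h$ trades accuracy against time. The noise scale is the integer
\begin{equation}\label{eq:sigma}
\sigma=\begin{cases}6\kappa^2q\,\Delta/\eps&\text{if }p=1,\\
12000\,\kappa^5q\,(1+(q-1)h)\,\lceil\sqrt h\rceil\,\Delta/\eps&\text{if }p=2.\end{cases}
\end{equation}

\begin{theorem}\label{thm:main}
There is an algorithm $\FC:\Z^m\to\Z^m\cup\{\bot\}$ whose output $\tilde c$ on input $c$ has the following properties:
\begin{enumerate}[label=\roman*.]
\item It is $(\eps,\delta)$-differentially private for $\ell_p$-sensitivity $\Delta$. This remains true if all but the last $O(\log(N/\delta)\log_\kappa h)$ coins are published.
\item $\Pr[\tilde c=\bot]\le\delta$, and $\|\tilde c-c\|_\infty=O(\sigma h)$ whenever $\tilde c\ne\bot$.
\item For every unit vector $u\in\R^m$ and $\beta\in[2/N,1/2]$, with probability at least $1-\beta$ we have $\tilde c\neq\bot$ and $|\langle u,\tilde c-c\rangle|=O(\sigma\log(1/\beta))$.
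\item The algorithm uses $O(\log^2(N/\delta)\log_\kappa h)$ coins. Its strict running time is $N^{O(\log_\kappa h)}$ times a polynomial in the length of $c$.
\end{enumerate}
\end{theorem}

For a constant $\eta\in(0,1/2]$, the choice $\kappa=\max\{3,\lfloor h^{\eta/5}\rfloor\}$ gives $\kappa^5=O(h^\eta)$ and $\log_\kappa h\le10/\eta$. This yields Theorem~\ref{thm:intro main}. (For its first column, pad the vector to length at least $1/\delta$, so that $q=1$.) The choice $\kappa=3$ removes the factors $h^\eta$ in time $N^{O(\log\log N)}$.

\subsection{The Algorithm}

\paragraph{Two distributions.}
Let $B=Ch$, where $C\ge3$ is an absolute integer constant fixed in the proof of Lemma~\ref{lem:load}. Let
\[
\lambda=\frac{3B}{\ln\kappa}\ge1,\qquad V(z)=\cosh(z/\lambda),
\]
and define $H>0$ by $V(H)=4B$. Then $\lambda\le H\le\lambda\ln(8B)=O(h\log_\kappa h)$, and
\begin{equation}\label{eq:V}
|V'(z)|\le V(z)/\lambda,\qquad V''(z)=V(z)/\lambda^2,\qquad V(z+t)\le e^{|t|/\lambda}V(z).
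\end{equation}
Let $\phi$ be the probability density on $[-H,H]$ proportional to $e^{-V(z)}$. Its normalizing constant is at least $2\lambda e^{-\cosh1}\ge0.4\lambda$, so $\phi\le1$. Let $\nu$ be the distribution on the integers $|\xi|\le4B\sigma$ proportional to $e^{-|\xi|/\sigma}$. Its normalizing constant is at least $2\sigma(e^{-1}+e^{-2})\ge\sigma$, so $\nu\le1/\sigma$. Finally, let $K=3H+30h$, and fix an integer $Q\in[e^K,2e^K]$.

\paragraph{Candidates.}
Pad $c$ with zeros to length $N$, and identify the coordinates with the leaves of a complete binary tree of height $h$. The children of a node $v$ are $v'$ and $v''$. A \textbf{candidate} at a leaf is an integer $y$, which stands for the output value $\lfloor y/Q\rfloor$. A candidate at an internal node is a pair $y=(y',y'')$ of candidates at its children. If $v$ lies below the node of $y$, then $y_v$ denotes the part of $y$ at $v$.

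Every candidate has a $b$-bit \textbf{name}, where $b$ is set below. At a leaf, $\name(y)=y\bmod2^b$. The \textbf{seed} consists of independent functions $G_1,\dots,G_h$, each $k$-wise independent for $k=2q+12$. At a node $v$ of height $\ell\ge1$, let
\[
(\name(y),U(y))=G_\ell(v,\name(y'),\name(y''))\ \in\ \{0,1\}^b\times\{i/2^b:1\le i\le2^b\}.
\]
Names and the values $U(y)$ do not depend on $c$.

\paragraph{Weights.}
A candidate $y$ at leaf $j$ has \textbf{noise} $\xi=\lfloor y/Q\rfloor-c_j$, \textbf{weight} $w(y)=\nu(\xi)/Q$ and \textbf{energy} $|\xi|/\sigma$. At an internal node, let $W=w(y')w(y'')$. If $W>0$, let $z(y)=\ln(W/U(y))+K$. If moreover $z=z(y)$ lies in $[-H,H]$, then $y$ has energy $V(z)$ and weight
\begin{equation}\label{eq:weight}
w(y)=\frac{W}{U(y)}\,\phi(z)=e^{z-K}\phi(z).
\end{equation}
In all other cases $w(y)=0$. The \textbf{list} of a node consists of its candidates of positive weight. We write $w_c$ when the input needs to be specified.

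Every positive weight lies in $[1/J,\,e^{H-K}]$ for an integer $J=2^{O(K)}$ that depends only on the parameters, and $e^{H-K}\le N^{-30}$. In particular, a list of total weight at most $2$ has at most $2J$ elements. We let $b$ be the least integer with $2^b\ge J^4N^{20}/\delta$.

The \textbf{load} $\Phi(y)$ of an element $y$ of the root list is the maximum, over paths from the root to a leaf, of the sum of the energies of the parts $y_v$ on the path. The \textbf{final weight} of $y$ is $w^*(y)=w(y)\chi(\Phi(y))$, where
\[
\chi(x)=e^{-q\max\{x-B,0\}}\cdot\min\{1,\max\{3B-x,0\}\}.
\]
Candidates outside the root list have final weight $0$.

\noindent\rule{\textwidth}{.5pt}
\begin{algorithm}\label{alg:main}
$\FC(c)$ for $c\in\Z^m$
\begin{enumerate}
\item Choose the seed, and write down the list of each leaf.
\item For each internal node, from the bottom up, compute its list by trying every pair from the lists of its children. If a list has more than $2J$ elements, stop and release $\bot$.
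\item Let $Z=\sum_yw^*(y)$, summed over the root list. If $Z<1/2$, stop and release $\bot$.
\item Pick $y$ with probability $w^*(y)/Z$, and release $(\lfloor y_1/Q\rfloor,\dots,\lfloor y_m/Q\rfloor)$.
\end{enumerate}
\end{algorithm}
\noindent\rule{\textwidth}{.5pt}

\subsection{The Analysis}

The analysis compares the lists with the \textbf{ideal experiment}, which draws $\xi_j\sim\nu$ for each leaf $j$ and $z_v\sim\phi$ for each internal node $v$, all independently. Energies and load are defined there in the same way. We show that a computation with polynomially many states cannot tell the two apart.

\begin{definition}
A \textbf{labeling} assigns to each list element a state from a set of size at most $N^5$, as follows. At leaf $j$ the state is $f_j(\xi)$. At an internal node $v$ it is $f_v(s',s'',z)$, where $s',s''$ are the states of the two parts. We require that for fixed $s',s''$, the preimage of each state in $[-H,H]$ is a union of at most two intervals. Let $\mu_v(s)$ be the total weight of the elements with state $s$ in the list of $v$, and let $\pi_v$ be the distribution of the state at $v$ in the ideal experiment.
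\end{definition}

\begin{lemma}\label{lem:imitate}
Fix an input $c$ and a labeling. Except with probability $\delta/N^5$ over the seed, $\|\mu_v-\pi_v\|_1\le N^{-6}$ for all nodes $v$.
\end{lemma}

Call a seed \textbf{good for $c$} if every list has total weight within $N^{-6}$ of $1$, and the root elements of load more than $B$ have total weight at most $2N^{-6}$. On a good seed $|Z-1|\le3N^{-6}$, and the algorithm does not release $\bot$.

\begin{lemma}\label{lem:load}
In the ideal experiment, the load exceeds $B$ with probability at most $N^{-9}$. For every $c$, the seed is good for $c$ except with probability $\delta/N^5$.
\end{lemma}

Given inputs $c$ and $c'$, call an element $y$ of the root list for $c$ \textbf{exposed} if $\Phi_c(y)\le2B$ and $w^*_{c'}(y)<e^{-\eps/2}w^*_c(y)$.

\begin{lemma}\label{lem:stable}
Let $\|c-c'\|_p\le\Delta$. There is an event $\cE$, determined by the seed and of probability at least $1-\delta/N^5$, such that
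\[
\E\Big[\mathbf 1_{\cE}\cdot\sum_{y\text{ exposed}}w_c(y)\Big]\le\delta/N^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:precision}
Given the seed, Algorithm~\ref{alg:main} can be implemented with integer arithmetic and $O(K+\log(1/\delta))$ further coins, in strict time $2^{O(K)}$ times a polynomial in the length of $c$. The implementation releases either $\bot$ or a vector within $\ell_\infty$ distance $4B\sigma$ of $c$. On a seed that is good for $c$, its output is within statistical distance $\delta/N^2$ of that of Algorithm~\ref{alg:main}.
\end{lemma}

We first deduce the theorem. The lemmas are proved in Sections~\ref{sec:imitate} and~\ref{sec:stable} and in Appendix~\ref{app:precision}. By Lemmas~\ref{lem:load} and~\ref{lem:precision}, the implementation changes the joint distribution of seed and output by at most $2\delta/N^2$ in statistical distance.

\begin{proof}[Proof of Theorem~\ref{thm:main} Part i]
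Let $\|c-c'\|_p\le\Delta$. Let $P$ and $P'$ be the distributions of the pair (seed, $y$) in Algorithm~\ref{alg:main} on $c$ and $c'$. We set aside three kinds of pairs.
\begin{itemize}
\item The seed is outside $\cE$, or is not good for both $c$ and $c'$. This has probability at most $3\delta/N^5$.
\item The seed is not of the first kind, and $\Phi_c(y)>2B$. Such $y$ have total final weight at most $2e^{-qB}\le2N^{-3q}\le2\delta/N^2$. Since $Z\ge1/2$, they have $P$-probability at most $4\delta/N^2$.
\item The seed is not of the first kind, and $y$ is exposed. By Lemma~\ref{lem:stable} this has $P$-probability at most $2\delta/N^2$.
\end{itemize}
Every other pair in the support of $P$ satisfies
\[
\frac{P(\text{seed},y)}{P'(\text{seed},y)}=\frac{w_c^*(y)}{w_{c'}^*(y)}\cdot\frac{Z_{c'}}{Z_c}\le e^{\eps/2}\cdot\frac{1+3N^{-6}}{1-3N^{-6}}\le e^\eps,
\]
because $N\ge1/\eps$. So $P(T)\le e^\eps P'(T)+7\delta/N^2$ for every set $T$. The output is a fixed function of $y$. Passing to the implementation adds at most $(1+e)\cdot2\delta/N^2$, and the total is at most $\delta$.
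\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} Parts ii and iv]
Part ii follows from Lemmas~\ref{lem:load} and~\ref{lem:precision}. For Part iv, note that $K=O(h\log_\kappa h)$ and $b=O(K+\log(1/\delta))$. The seed has $O(hkb)$ bits, and $hk=O(\log(N/\delta))$. The rest is Lemma~\ref{lem:precision}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} Part iii]
Pad $u$ with zeros. Label leaf $j$ by $u_j\xi$, rounded toward zero to a multiple of $\sigma/N$, and label an internal node by $s'+s''$. All states have magnitude at most $4B\sigma\sqrt N$, so there are at most $N^5$ of them. The root state is within $\sigma$ of $\langle u,\tilde c-c\rangle$.

In the ideal experiment the leaf states $X_j$ are independent and symmetric. We have $\E e^{|\xi|/2\sigma}\le(1+4\sigma)/\sigma\le5$, and $\cosh(u_jx)-1\le u_j^2(\cosh x-1)$ for all $x$. Hence $\E e^{X_j/2\sigma}\le1+4u_j^2$, and
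\[
\Pr\Big[\big|\textstyle\sum_jX_j\big|\ge2\sigma t\Big]\le2e^{4-t}.
\]
This is at most $\beta/2$ for some $t=O(\log(1/\beta))$. If the seed is good and satisfies Lemma~\ref{lem:imitate} for this labeling, then the state of the chosen $y$ has a distribution within $\ell_1$ distance $6N^{-6}$ of the ideal one. This error, the exceptional seeds and the implementation together contribute less than $1/N\le\beta/2$.
\end{proof}

\section{The Lists Imitate Independent Noise}\label{sec:imitate}

The rule \eqref{eq:weight} is designed so that, on average, a pair of weight $W$ passes that weight up and spreads it over the values of $z$ according to $\phi$.

\begin{lemma}\label{lem:unbiased}
Fix a pair of list elements whose weights have product $W$, and let $U$ be uniform on $\{i/2^b:1\le i\le2^b\}$. If $I\subseteq[-H,H]$ is a union of at most two intervals, then
\[
\Big|\E[w\cdot\mathbf 1(z\in I)]-W\int_I\phi\Big|\le4\cdot2^{-b}.
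\]
In particular, $\E[w]\le(1+N^{-6})W$.
\end{lemma}

\begin{proof}
As $U$ ranges over $(0,1]$, the value $z=\ln(W/U)+K$ ranges over $[\ln W+K,\infty)$. This range contains $[-H,H]$, since $\ln W+K\le2H-K\le-H$. As $|dz|=dU/U$,
\[
\int_0^1\frac WU\,\phi(z)\,\mathbf 1(z\in I)\,dU=W\int_I\phi(z)\,dz .
\]
The expectation is a Riemann sum for this integral with step $2^{-b}$. The function $e^{z-K}\phi(z)$ is log-concave and at most $1$, so the integrand has total variation at most $4$. This gives the first claim. The second follows because $W\ge J^{-2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:imitate}]
Let $e_v=\|\mu_v-\pi_v\|_1$, and let $n_v$ be the number of internal nodes in the subtree of $v$. We show level by level that the names in the list of $v$ are distinct and that
\begin{equation}\label{eq:inv}
1+e_v\le(1+2N^{-8})^{n_v}.
\end{equation}
Since $n_v<N$, this implies $e_v\le N^{-6}$. At a leaf $e_v=0$, and the list consists of at most $J$ consecutive integers, so the names are distinct.

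Fix $G_1,\dots,G_{\ell-1}$ for which the claims hold below height $\ell$, and let $v$ have height $\ell$. Each child has total weight at most $1+N^{-6}$, so there are at most $4J^2$ pairs. They give distinct inputs to $G_\ell$, so their hash values are uniform and $k$-wise independent. Two of them receive the same name with probability at most $8J^42^{-b}\le8\delta N^{-20}$.

Let $\bar\mu$ be the image of the product measure $\mu_{v'}\otimes\mu_{v''}\otimes\phi$ under $f_v$. Since $\pi_v$ is the image of $\pi_{v'}\otimes\pi_{v''}\otimes\phi$,
\[
\|\bar\mu-\pi_v\|_1\le(1+e_{v'})(1+e_{v''})-1 .
\]
Fix a state $s$. By Lemma~\ref{lem:unbiased}, $|\E\mu_v(s)-\bar\mu(s)|\le16J^22^{-b}\le N^{-13}$. Also, $\mu_v(s)$ is a sum of $k$-wise independent variables in $[0,N^{-30}]$, and its mean is at most $2$. By Lemma~\ref{lem:br},
\[
\Pr\big[|\mu_v(s)-\E\mu_v(s)|\ge N^{-13}\big]\le8(3kN^{-4})^{k/2}\le8N^{-k}\le8\delta N^{-12}.
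\]
If no state has such a deviation, then $\|\mu_v-\bar\mu\|_1\le2N^{-8}$, and \eqref{eq:inv} follows. A union bound over the fewer than $N$ internal nodes and the at most $N^5$ states completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:load}]
Use the labeling $f_j(\xi)=\lceil|\xi|/\sigma\rceil$ and $f_v(s',s'',z)=\max\{s',s''\}+\lceil V(z)\rceil$. Its states are integers between $0$ and $4B(h+1)$, and the root state is at least the load.

In the ideal experiment, $\E e^{|\xi|/2\sigma}\le5$ and $\E e^{V(z)/2}\le2.5\int_\R e^{-\cosh(x)/2}\,dx$. So there is an absolute constant $C_0$, independent of $C$, such that each rounded energy $X$ has $\E e^{X/2}\le C_0$. By Markov's inequality and a union bound over the $N$ paths, the root state exceeds $B$ with probability at most $NC_0^{h+1}e^{-B/2}$. We choose $C$ so that this is at most $N^{-9}$. The second claim now follows from Lemma~\ref{lem:imitate}.
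\end{proof}

\section{The Weights Are Stable}\label{sec:stable}

In this section we prove Lemma~\ref{lem:stable}. Fix $c$ and $c'$, and let
\[
a=c'-c,\qquad\alpha_j=|a_j|/\sigma,\qquad\alpha=\Delta/\sigma,\qquad\tau=\frac{\eps}{6q\kappa},\qquad g(z)=1-V'(z).
\]
By \eqref{eq:sigma}, $\alpha_j\le\alpha\le\tau$.

Fix a seed and an element $y$ of the root list for $c$ with $\Phi_c(y)\le2B$. Let $\xi_j$ and $z_v$ be the noises and $z$-values of its parts under $c$. Say that $v$ \textbf{survives} if $y_v$ is also in the list for $c'$, and in that case let $L_v=\ln(w_{c'}(y_v)/w_c(y_v))$. Every leaf survives, because its energy under $c'$ is at most $2B+\tau$, and
\begin{equation}\label{eq:leaf}
L_j=(|\xi_j|-|\xi_j-a_j|)/\sigma,\qquad|L_j|\le\alpha_j .
\end{equation}
If both children of $v$ survive, let $t_v=L_{v'}+L_{v''}$.

\begin{lemma}\label{lem:step}
\begin{enumerate}[label=\roman*.]
\item If both children of $v$ survive and $|t_v|\le\tau$, then $v$ survives, and
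\[
|L_v|\le\Big(1+\frac{3V(z_v)}{2\lambda}\Big)|t_v|,\qquad|L_v-g(z_v)t_v|\le\frac\kappa h\,t_v^2 .
\]
\item If all nodes survive, all $|t_v|\le\tau$, and $|L_{\mathrm{root}}|\le\tau$, then $y$ is not exposed.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of i]
The value $U(y_v)$ does not depend on the input, so the $z$-value under $c'$ is $z_v+t_v$. By \eqref{eq:V}, between $z_v$ and $z_v+t_v$ we have $V\le\frac32V(z_v)\le3B$. So $v$ survives, and \eqref{eq:weight} gives
\[
L_v=t_v-V(z_v+t_v)+V(z_v).
\]
The first bound follows from the mean value theorem and \eqref{eq:V}. The second follows from Taylor's theorem, since on this interval $V''/2\le3B/(2\lambda^2)=\ln^2\kappa/(6B)\le\kappa/h$.
\end{proof}

\begin{proof}[Proof of ii]
In passing from $c$ to $c'$, the energy of a leaf grows by at most $\tau$, and that of an internal node grows by a factor of at most $e^{\tau/\lambda}\le1+2\tau/\lambda$. Therefore
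\[
\Phi_{c'}(y)\le\Phi_c(y)+\tau+4B\tau/\lambda\le\Phi_c(y)+2\kappa\tau\le3B-1 .
\]
On $[0,3B-1]$ the function $\ln\chi$ is nonincreasing and $q$-Lipschitz. Hence $w^*_{c'}(y)/w^*_c(y)\ge e^{-\tau-2q\kappa\tau}\ge e^{-\eps/2}$.
\end{proof}

\subsection{Sensitivity in $\ell_1$}

\begin{proof}[Proof of Lemma~\ref{lem:stable} for $p=1$]
Since $\Phi_c(y)\le2B$, the product of the factors $1+3V(z_v)/(2\lambda)$ along any path is at most $e^{3B/\lambda}=\kappa$. Proceed from the bottom up. If Lemma~\ref{lem:step} Part i applies at all internal nodes strictly below $v$, then unrolling its first bound gives
\[
|t_v|\le\kappa\sum_j\alpha_j\le\kappa\Delta/\sigma=\tau .
\]
So it applies at $v$ too. In the same way $|L_{\mathrm{root}}|\le\tau$. By Part ii, no element is exposed, whatever the seed.
\end{proof}

\subsection{Sensitivity in $\ell_2$}

Now $\sum_j\alpha_j$ may be large, and we need cancellation among the $L_j$. We track a linearization of $L_v$ with a labeling that raises an alarm, and resets itself, whenever the cancellation fails. Let $\alpha_v^2$ be the sum of $\alpha_j^2$ over the leaves $j$ in the subtree of $v$, so that $\alpha_v\le\alpha$. Let
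\[
\theta=\alpha/N^2,\qquad x_v=6\kappa\sqrt h\,\alpha_v+2\kappa\alpha/N,\qquad x=8\kappa\sqrt h\,\alpha .
\]
Then $x_v\le x$. The $\alpha_v^2$ sum to at most $\alpha^2$ on each level, so
\begin{equation}\label{eq:sumx}
\sum_vx_v^2\le160\,\kappa^2h^2\alpha^2 .
\end{equation}

The \textbf{alarm labeling} is defined as follows, where all roundings are toward zero to a multiple of $\theta$. The state of leaf $j$ is the rounding of $(|\xi|-|\xi-a_j|)/\sigma$. At an internal node $v$, round $g(z)(s'+s'')$. If the result has magnitude at most $x_v$, it is the state. Otherwise the state is the symbol \textsc{alarm}, which is treated as the number $0$ in all arithmetic. There are at most $2x/\theta+2\le N^5$ states, and the condition on preimages holds because $g$ is monotone.

\begin{lemma}\label{lem:ideal alarm}
In the ideal experiment, an alarm occurs with probability at most $N^{-8}$.
\end{lemma}

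\begin{proof}
Define $L_j$ by \eqref{eq:leaf}. By the symmetry of $\nu$ and the bound $\nu\le1/\sigma$,
\[
|\E L_j|=\frac1\sigma\,\E\max\{|a_j|-|\xi_j|,0\}\le\frac{a_j^2}{\sigma^2}=\alpha_j^2 .
\]
Let $\Lambda_j=L_j$ at the leaves and $\Lambda_v=g(z_v)(\Lambda_{v'}+\Lambda_{v''})$ elsewhere. By Lemma~\ref{lem:load}, except with probability $N^{-9}$ the values $V(z_v)$ sum to at most $B$ along every path. Condition on such values $z_v$. Products of $|g(z_v)|\le1+V(z_v)/\lambda$ along paths are then at most $\kappa$. So $\Lambda_v$ is a linear combination of the independent variables $L_j$ with coefficients of magnitude at most $\kappa$, and $|\E\Lambda_v|\le\kappa\alpha_v^2\le\kappa\sqrt h\,\alpha_v$. By Hoeffding's inequality,
\[
\Pr\big[|\Lambda_v|>6\kappa\sqrt h\,\alpha_v\big]\le2e^{-25h/2}\le N^{-10}.
\]
Suppose that none of these events occurs. If there is no alarm strictly below $v$, then the rounded value at $v$ differs from $\Lambda_v$ by at most $2N\kappa\theta=2\kappa\alpha/N$, so there is no alarm at $v$ either. The total failure probability is at most $3N^{-9}$.
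\end{proof}

With Lemma~\ref{lem:imitate}, this shows that elements with an alarm have inverse polynomial weight. That may be much more than $\delta$. The next lemma shows that having \emph{many} alarms is as unlikely as we need.

\begin{lemma}\label{lem:many}
There is an event $\cE$ of probability at least $1-\delta/N^5$ such that $\E[\mathbf 1_\cE\cdot Y]\le\delta/N^2$, where $Y$ is the total weight of the root elements for $c$ that have alarms at more than $(q-1)h$ nodes.
\end{lemma}

\begin{proof}
Let $\cE_\ell$ be the event that every list at height at most $\ell$ has total weight at most $1+N^{-6}$ and has $\mu_v(\textsc{alarm})\le N^{-5}$. It is determined by $G_1,\dots,G_\ell$. By Lemmas~\ref{lem:imitate} and~\ref{lem:ideal alarm}, the event $\cE=\cE_h$ has the required probability.

An element counted by $Y$ has $q$ alarms at a single height. Fix a height $\ell_0\ge1$ and a set $T$ of $q$ nodes at that height. Call a node \emph{marked} if it is in $T$ or is an ancestor of a node in $T$. For a marked node $v$, let $Y_v$ be the total weight of the elements in its list that have alarms at all nodes of $T$ in its subtree. For $\ell\ge\ell_0$, let $\Pi_\ell$ be the product of $Y_v$ over the marked nodes at height $\ell$. On $\cE_{\ell_0}$ we have $\Pi_{\ell_0}\le N^{-5q}$.

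Let $\ell>\ell_0$, and fix $G_1,\dots,G_{\ell-1}$ in $\cE_{\ell-1}$. Expand $\Pi_\ell$ as a sum over the choices of one pair at each marked node. Each term involves at most $q\le k$ values of $G_\ell$, and their inputs are distinct because they belong to different nodes. So $\E\Pi_\ell=\prod_v\E Y_v$. By Lemma~\ref{lem:unbiased}, $\E Y_v$ is at most $1+N^{-6}$ times a product of one factor for each child. That factor is $Y_u$ for a marked child $u$, and is the total weight, at most $1+N^{-6}$, for an unmarked child. Hence $\E\Pi_\ell\le(1+N^{-6})^{2q}\,\Pi_{\ell-1}$. Since $\cE_\ell\subseteq\cE_{\ell-1}$, induction gives
\[
\E[\mathbf 1_\cE\,\Pi_h]\le(1+N^{-6})^{2qh}N^{-5q}\le(2N^{-5})^q .
\]
There are at most $hN^q$ choices of $T$, so $\E[\mathbf 1_\cE Y]\le h(2N^{-4})^q\le N^{-3q}\le\delta/N^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable} for $p=2$]
By Lemma~\ref{lem:many}, it suffices to show that an element $y$ with $\Phi_c(y)\le2B$ and at most $R=(q-1)h$ alarms is not exposed. Let $s_v$ be the state of $y_v$, read as a number, so that $|s_v|\le x_v$. For a surviving node let $d_v=L_v-s_v$. Define $\rho_j=\theta$ at the leaves, and at the internal nodes let
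\[
\rho_v=\frac{4\kappa}h(x_{v'}^2+x_{v''}^2)+\theta+2\kappa x\cdot\mathbf 1(\text{alarm at }v).
\]
By \eqref{eq:sumx} and $\sqrt h\,\alpha\le1$, their sum $\rho$ satisfies
\[
\rho\le640\kappa^3h\alpha^2+2\alpha/N+16\kappa^2\sqrt h\,\alpha R\le642\,\kappa^3(1+R)\sqrt h\,\alpha .
\]
The choice of $\sigma$ in \eqref{eq:sigma} therefore gives
\begin{equation}\label{eq:budget}
2x+3\kappa\rho\le2000\,\kappa^4(1+R)\sqrt h\,\alpha\le\tau .
\end{equation}

At the leaves $|d_j|\le\rho_j$. We show from the bottom up that each internal node $v$ survives, that $|t_v|\le\tau$, and that
\begin{equation}\label{eq:rec}
|d_v|\le\Big(1+\frac{V(z_v)}\lambda+\frac1h\Big)\big(|d_{v'}|+|d_{v''}|\big)+\rho_v .
\end{equation}
Assume this for all internal nodes strictly below $v$. The product of the multipliers in \eqref{eq:rec} along any path is at most $e^{2B/\lambda+1}\le3\kappa$. Unrolling \eqref{eq:rec} gives $|d_{v'}|+|d_{v''}|\le3\kappa\rho$. By \eqref{eq:budget}, $|t_v|\le2x+3\kappa\rho\le\tau$, so Lemma~\ref{lem:step} Part i applies and $v$ survives. Write
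\[
d_v=g(z_v)(d_{v'}+d_{v''})+\big(L_v-g(z_v)t_v\big)+\big(g(z_v)(s_{v'}+s_{v''})-s_v\big).
\]
In the first term, $|g(z_v)|\le1+V(z_v)/\lambda\le\kappa$. Since $|d_{v'}+d_{v''}|\le\tau\le1/(2\kappa)$, the second term has magnitude at most
\[
\frac\kappa h\,t_v^2\le\frac{4\kappa}h(x_{v'}^2+x_{v''}^2)+\frac{2\kappa}h(d_{v'}+d_{v''})^2\le\frac{4\kappa}h(x_{v'}^2+x_{v''}^2)+\frac{|d_{v'}+d_{v''}|}h .
\]
The third term has magnitude at most $\theta$ if there is no alarm at $v$, and at most $2\kappa x$ if there is. This proves \eqref{eq:rec}.

Finally, $|L_{\mathrm{root}}|\le x+3\kappa\rho\le\tau$. By Lemma~\ref{lem:step} Part ii, $y$ is not exposed.
\end{proof}

\section{Histograms and Counting Queries}\label{sec:apps}

Throughout this section $\eta\in(0,1/2]$ is a constant and $\kappa=\max\{3,\lfloor h^{\eta/5}\rfloor\}$.

\subsection{Histograms over a Large Universe}

When $|\cX|$ is polynomial, Theorem~\ref{thm:main} applies directly to the histogram, with $p=1$ and $\Delta=2$. For a larger universe we first hash the bins into polynomially many buckets.

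\begin{theorem}\label{thm:hist}
Let $n\ge2$ and $\delta\le1/n$. There is a histogram algorithm $\FH$ on $\cX^n$ with the following properties:
\begin{enumerate}[label=\roman*.]
\item It is $(\eps,\delta)$-differentially private.
\item It has $(t,2/n)$-simultaneous accuracy for $t=O(\log^\eta n\cdot\log(1/\delta)/\eps)$.
\item For $\beta\in[4/n,1/2]$, it has $(a,\beta)$-per-query accuracy on counts larger than $t$ for
\[
a=O\left(\frac{\log^\eta n}\eps\cdot\frac{\log(1/\delta)}{\log n}\cdot\log\frac1\beta\right).
\]
\item It uses $O(\log^2(1/\delta)+\log\log|\cX|)$ coins and has strict running time $\poly(n,\log|\cX|)$.
\end{enumerate}
\end{theorem}

If $1/\eps>n$ or $\log(1/\delta)>n$, then the empty histogram satisfies the theorem with $t=n$, so assume otherwise. We use $\FC$ with $p=1$, $\Delta=2$ and $m$ the least power of two that is at least $n^3$. Then $N=\Theta(n^3)$. Let $A=4B\sigma$, which bounds the error of $\FC$ whenever it does not release $\bot$.

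We also use a random function $\psi:\cX\to\{1,\dots,m\}$ under which any two elements collide with probability at most $2/m$. It can be chosen with $O(\log m+\log\log|\cX|)$ coins in the standard way. Read the bits of $x$ as the coefficients of a polynomial, evaluate it at a random point of a binary field of size $\Theta(m\lceil\log|\cX|\rceil)$, and apply a pairwise independent function to the result.

\noindent\rule{\textwidth}{.5pt}
\begin{algorithm}
$\FH(D)$ for $D\in\cX^n$
\begin{enumerate}
\item Choose $\psi$, and put each row $D_i$ in bucket $\psi(D_i)$.
\item If some element $x_j$ forms a strict majority of the rows in bucket $j$, let $f_j(D)$ be its number of rows minus the number of other rows in that bucket. Otherwise let $f_j(D)=0$.
\item Let $\tilde f=\FC(f(D))$. If $\tilde f=\bot$, release the empty histogram.
\item Otherwise release the pairs $(x_j,\min\{\tilde f_j,n\})$ with $\tilde f_j>A+2$, sorted by label.
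\end{enumerate}
\end{algorithm}
\noindent\rule{\textwidth}{.5pt}

\begin{proof}[Proof of i]
Fix $\psi$ and neighbors $D,D'$. Adding or removing a row changes only one $f_j$, and by at most $1$, so $\|f(D)-f(D')\|_1\le2$. Let $F_D(\tilde f)$ be the histogram released on $D$ given $\tilde f$, defined arbitrarily if a required majority does not exist.

Suppose that $\tilde f$ is a possible output of $\FC(f(D))$. If $\tilde f_j>A+2$, then $f_j(D)\ge3$, so $x_j$ is also the majority of bucket $j$ in $D'$. Hence $F_D(\tilde f)=F_{D'}(\tilde f)$. So on both datasets the release is the same function $F_{D'}$ of the output of $\FC$, and Theorem~\ref{thm:main} Part i applies.
\end{proof}

\begin{proof}[Proof of ii--iv]
Except with probability $1/n$, the function $\psi$ is injective on the elements of $D$. In that case $f_{\psi(x)}(D)=c_x(D)$ for each of them. If also $\tilde f\ne\bot$, then each released count has error at most $A$, and each omitted bin has count at most $t=2A+2$. We have $t=O(h\sigma)$ and $\sigma=O(h^\eta q/\eps)$ with $q=O(\log(1/\delta)/\log n)$. This gives Part ii. Part iii follows from Theorem~\ref{thm:main} Part iii, applied to a coordinate vector $u$ with failure probability $\beta/2$. Part iv follows from Theorem~\ref{thm:main} Part iv.
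\end{proof}

\subsection{Counting Queries and Linear Queries}

\begin{corollary}\label{cor:linear}
Let $S=m+1/\eps+\log(1/\delta)$. Each of the following can be done with $(\eps,\delta)$-differential privacy and $O(\log^2(S/\delta))$ coins, in strict time polynomial in $S$ and the input length:
\begin{enumerate}[label=\roman*.]
\item Answering $m$ given counting queries with error $O(\sqrt m\,\log S\cdot\log^2(S/\delta)/\eps)$ on all of them, except with probability $\delta$.
\item Given rational matrices $A_1$ and $A_2$, where $A_2$ has $m$ rows, estimating $A_1A_2\,c(D)$ so that each entry has error $O(r_1r_2\log^2(S/\delta)/\eps)$ with probability $0.99$. Here $r_1$ is the largest Euclidean norm of a row of $A_1$, and $r_2$ is that of a column of $A_2$.
\end{enumerate}
\end{corollary}

\begin{proof}
For Part i, use Theorem~\ref{thm:main} with $p=2$ and $\Delta=\lceil\sqrt m\rceil$. Here $\sigma=O(\Delta q^2h^2/\eps)$.

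For Part ii, rescale the two factors so that $\sqrt m\le r_2\le2\sqrt m$, and round $A_2c(D)$ to the nearest integer vector. The result has $\ell_2$-sensitivity at most $5\sqrt m$. Release it with $\FC$ and multiply by $A_1$. Rounding contributes error at most $r_1\sqrt m$ to each entry, and Theorem~\ref{thm:main} Part iii bounds the rest by $O(r_1\sigma)$.
\end{proof}

The dependence on $m$ in Part i is optimal up to logarithmic factors, even with unlimited coins and time \cite{BUV14}. Part ii matches the factorization mechanism \cite{ENU20} up to logarithmic factors.

\section{Lower Bounds}\label{sec:lower}

We finish with two short arguments that explain the form of our results. The first shows that noise chosen independently of the data cannot come from a short seed.

\begin{proposition}
Let $X\in\Z^m$ be generated from $r$ fair coins. If $c\mapsto c+X$ is $(\eps,\delta)$-differentially private for $\ell_1$-sensitivity $1$, then $r\ge m\log(1/\gamma)$, where $\gamma=1-e^{-\eps}(1-\delta)$.
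\end{proposition}

\begin{proof}
Privacy implies that $X$ is within statistical distance $\gamma$ of its shift by $1$ in any coordinate $j$. Let $P$ be the conditional distribution of $X_j$ given the other coordinates. The distance between $P$ and its shift is $\frac12\sum_t|P(t)-P(t-1)|\ge\max_tP(t)$, so $\E\max_tP(t)\le\gamma$. By Jensen's inequality, the entropy of $X_j$ given the other coordinates is at least $\log(1/\gamma)$. By the chain rule these $m$ conditional entropies sum to at most the entropy of $X$, which is at most $r$.
\end{proof}

The second is a support-counting argument of the kind used in \cite{CSV25}. It shows that $\log(1/\delta)$ coins are needed in Theorem~\ref{thm:hist}, and that pure differential privacy needs $\Omega(n/a)$ coins in the worst case.

\begin{proposition}
Let $a\ge0$ be an integer, let $k=\lfloor n/(2a+1)\rfloor$, and let $|\cX|>k$. An $(\eps,\delta)$-differentially private histogram algorithm that uses $r$ fair coins and has $(a,1/2)$-simultaneous accuracy has $r\ge\min\{\log(1/\delta),k\}$.
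\end{proposition}

\begin{proof}
Suppose that $2^{-r}>\delta$. An output that is possible on some dataset has probability more than $\delta$, so it is possible on every neighbor, and hence on every dataset. So there are at most $2^r$ possible outputs in all. Fix distinct $x_0,\dots,x_k\in\cX$. For each $T\subseteq\{1,\dots,k\}$, form a dataset with $2a+1$ copies of $x_i$ for each $i\in T$ and all other rows equal to $x_0$. No output is within error $a$ of two of these $2^k$ datasets, so $r\ge k$.
\end{proof}

\appendix
\section{Computing the Weights with Finite Precision}\label{app:precision}

\begin{proof}[Proof of Lemma~\ref{lem:precision}]
Candidates, names, the values $U(y)$ and the leaf lists are computed exactly. In particular, every released coordinate is within $4B\sigma$ of the input. The values $z(y)$, the energies and the logarithms of the weights are computed in fixed-point arithmetic with $P$ fractional bits. The elementary functions involved can be evaluated in time $\poly(P,N)$. So can the normalizing constant of $\phi$: the function $e^{-\cosh x}$ is analytic and bounded by $1$ on the strip $|\mathrm{Im}\,x|\le\pi/2$, so its Taylor series can be integrated term by term on unit intervals, with geometric convergence.

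The only delicate step is the test $V(z)\le4B$ for membership in a list. We instead keep a pair if its computed energy is at most $3.5B$. On $[-H,H]$ the map $z\mapsto\ln w=z-K+\ln\phi(z)$ is $(1+4B)$-Lipschitz. So numerical errors grow by a factor of $O(B)$ per level, and are at most $2^{-P}B^{O(h)}$ in all. For $P$ large enough, induction on the height gives two facts. Each computed list is contained in the true list. And it contains every element of the true list whose parts all have energy at most $3B$. In particular, the computed root list contains every candidate of positive final weight.

Suppose that the seed is good for $c$. Then no computed list has more than $2J$ elements, and $|Z-1|\le3N^{-6}$. The function $\chi$ is $(q+1)$-Lipschitz. So with $P=O(h\log B+K+\log(1/\delta))$, we obtain each probability $w^*(y)/Z$ to within $\delta/(8JN^2)$. We round these probabilities to multiples of $2^{-r}$ that sum to $1$, where $r=O(\log(JN/\delta))$, and sample with $r$ fair coins. The statistical distance from Algorithm~\ref{alg:main} is at most $\delta/N^2$.

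On every seed, good or not, the implementation examines at most $4J^2$ pairs at each of fewer than $N$ nodes. This gives the strict time bound.
\end{proof}

\end{document}
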